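# Beyond Cramér–Rao and Chernoff: Optimal quantum metrology with vanishing inconclusiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in a small tolerance $\varepsilon$, the optimal worst-case error exponent for estimating a parameter of a quantum system when an inconclusive outcome of vanishing probability is allowed. For identifiable, regular, analytic one-parameter families of finite-dimensional states of constant rank, the exponent is governed by a new Fisher information $F^\star$, given by a single-copy convex optimisation. For commuting families, $F^\star$ equals the usual quantum Fisher information $F$ and inconclusiveness brings no leading-order gain. If the states nowhere commute with their derivative, it beats every conclusive estimator. For pure states $F^\star=\frac{\pi^2}{4}F$, the largest possible ratio. We obtain the corresponding single-use formula for adaptive estimation of channels satisfying a noise condition, which covers phase estimation under erasure, dephasing, depolarisation and amplitude damping. In both settings we prove an exponential strong converse.

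## 1. Introduction

Ji and Regula [1] showed that the quantum Hoeffding and Chernoff bounds can be exceeded by tests that abstain with vanishing probability. An inconclusive run can be repeated, so the improvement costs asymptotically nothing in the expected number of samples. A principal application of hypothesis testing is metrology, where the unknown is a continuous parameter. Can inconclusiveness improve the limits of metrology too?

Classical intuition says no. Two hypotheses leave room between their typical sets, and a test can abstain there. A continuous family leaves no such room: abstaining between two parameter values means abstaining on data typical for a third.

We show that this intuition fails for quantum systems, and we find the limit that replaces it. For the models specified in Section 2.1, the optimal probability of missing the parameter by more than $\varepsilon$ decays with exponent
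$$
\tfrac12\,\varepsilon^2\inf_\theta F^\star_\theta+o(\varepsilon^2).
$$
The quantum Fisher information $F$ is a minimum over tangent vectors to purifications. The quantity $F^\star$ is a minimum over *holomorphic families* of such vectors. For pure states the resulting exponent is $\pi^2/4\approx2.47$ times the Cramér–Rao value, whereas the Chernoff bound prevents conclusive estimators from gaining more than a factor of $2$. The same formula holds for channels under the noise condition of Section 3.1, with arbitrary entangled probes and adaptive control, and without regularisation.

### 1.1 Prior works

Large deviations in estimation go back to Bahadur [2]. Following Nagaoka, Hayashi [3] showed that $F$ governs strongly consistent quantum estimators, while the Kubo–Mori information is attainable at a single point. We instead fix the tolerance first and demand a guarantee at every parameter value, as do Meyer et al. [4]. For conclusive protocols they proved a Chernoff upper bound and found the rate for commuting families. Abstention in metrology has been studied for average fidelity and mean square error [5,6]. For the latter, Combes et al. [6] found no benefit once failed runs are counted.

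The minimisation formula for the Fisher information of channels is due to [9,10], and its attainability to Zhou and Jiang [11]. Our problem contains a composite testing problem, and these do not generally reduce to pairs of states [12,13]. The factor $\pi$ in the Heisenberg limit [14] concerns the mean square error of noiseless estimation and is a different effect.

Our protocol uses random purification [15,16], an exponentially accurate pure-state version of local asymptotic normality [17], and an estimate-then-confirm structure familiar from feedback coding [18]. The confirmation test is built from theorems of Poletsky [19] and Hörmander [20], in the spirit of Bergman kernel asymptotics [21].

### 1.2 Structure of the paper

Section 2 treats states and Section 3 treats channels. Complete proofs are in the Appendix.

## 2. Estimation of states

### 2.1 Setting

Let $\Theta$ be a compact interval of positive length. A *state model* is a family $\rho_\theta$ of finite-dimensional states that is real analytic and of constant rank near $\Theta$, is injective on $\Theta$, and has $\dot\rho_\theta\ne0$ on $\Theta$.

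A protocol measures $\rho_\theta^{\otimes n}$ and returns either an estimate $\hat\theta\in\mathbb R$ or an inconclusive outcome. Write $\pi_n(\theta)$ for the probability that it is conclusive, and
$$
\bar\alpha_n(\theta)=\Pr\nolimits_\theta\big[\,|\hat\theta-\theta|>\varepsilon\ \big|\ \text{conclusive}\,\big].
$$
We study
$$
\mathcal E(\varepsilon)=\sup\ \liminf_{n\to\infty}-\frac1n\log\sup_{\theta\in\Theta}\bar\alpha_n(\theta),
$$
where the outer supremum is over sequences of protocols with $\inf_\theta\pi_n(\theta)\to1$. Protocols may depend on $\varepsilon$, and logarithms are natural. Requiring $\pi_n\equiv1$ defines the conventional exponent $\mathcal E_0(\varepsilon)$.

As in [1], repeating a protocol until it is conclusive gives error probability $\bar\alpha_n(\theta)$ with $n/\pi_n(\theta)=n+o(n)$ copies on average.

### 2.2 Conventional bounds

Let $p_i$ be the eigenvalues of $\rho_\theta$. In its eigenbasis, summing over $p_i+p_j>0$, the quantum Fisher information and the Wigner–Yanase information are
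$$
F=\sum_{i,j}\frac{2|\dot\rho_{ij}|^2}{p_i+p_j},\qquad
F^{\rm WY}=\sum_{i,j}\frac{4|\dot\rho_{ij}|^2}{(\sqrt{p_i}+\sqrt{p_j})^2}.
$$
They satisfy $F\le F^{\rm WY}\le2F$, and
$$
\tfrac12\varepsilon^2\min_\theta F_\theta-o(\varepsilon^2)\ \le\ \mathcal E_0(\varepsilon)\ \le\ \tfrac12\varepsilon^2\min_\theta F^{\rm WY}_\theta+o(\varepsilon^2).\tag{1}
$$
The left side is the Cramér–Rao exponent, that of a Gaussian estimate with variance $1/(nF)$. The right side is the Chernoff bound for two parameters $2\varepsilon$ apart [4,7,8].

### 2.3 Optimal estimation with vanishing inconclusiveness

Let $\psi$ purify $\rho_\theta$, with purifying system $E$. Moving $\psi$ in a direction $z$ changes the state, to first order, by
$$
\Gamma_\psi(z)=\operatorname{Tr}_E\big(|z\rangle\langle\psi|+|\psi\rangle\langle z|\big).
$$
It is well known that $F=4\min\{|z|^2:\Gamma_\psi(z)=\dot\rho\}$.

Let $H^2$ be the Hardy space of square-integrable functions on $\mathbb R$ with only non-negative frequencies. These extend holomorphically to the upper half-plane. With $I=[-1,1]$, define
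$$
F^\star=\inf\Big\{\int_{\mathbb R}|Z(x)|^2dx\ :\ Z\in H^2,\ \ \Gamma_\psi(Z(x))\in[1,\infty)\,\dot\rho\ \text{ for a.e. }x\in I\Big\}.\tag{2}
$$

**Theorem 1.** *For every state model,*
$$
\lim_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2}=\frac12\min_{\theta\in\Theta}F^\star_\theta .
$$
*If $b$ is below this value and $\varepsilon$ is small enough, the exponent $b\varepsilon^2$ is achievable with exponentially small inconclusiveness. If $b$ is above it, there is $\kappa>0$ such that, for all small enough $\varepsilon$, every $n$ and every protocol,*
$$
\sup_\theta\bar\alpha_n(\theta)\le e^{-nb\varepsilon^2}\quad\Longrightarrow\quad\inf_\theta\pi_n(\theta)\le2e^{-\kappa n\varepsilon^2}.
$$

The optimal protocol forms its estimate from a small fraction of the copies. It spends the rest on a collective test of that estimate against all parameters more than $\varepsilon$ away, and abstains if the test fails. Tests for different estimates need not be jointly measurable, and abstention lets us perform just one of them.

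### 2.4 Beyond Chernoff

**Proposition 2.** *At every point of a state model, $F^{\rm WY}\le F^\star\le\frac{\pi^2}{4}F$. Moreover:*

1. *if $[\rho,\dot\rho]=0$, then $F^\star=F$;*
2. *if $[\rho,\dot\rho]\ne0$, then $F^\star>F^{\rm WY}$;*
3. *if $\rho$ is pure, then $F^\star=\frac{\pi^2}{4}F$.*

For pure states the minimiser in (2) is proportional to $\operatorname{artanh}(\zeta)/\zeta$, whose squared norm is $\pi^2$.

**Corollary 3.** *If a state model has $[\rho_\theta,\dot\rho_\theta]\ne0$ throughout $\Theta$, then*
$$
\lim_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2}>\limsup_{\varepsilon\to0}\frac{\mathcal E_0(\varepsilon)}{\varepsilon^2}.
$$
*If the commutator vanishes throughout $\Theta$, the two sides are equal.*

The advantage in binary testing [1] already occurs for classical distributions. In estimation, the leading-order advantage is exclusively quantum.

## 3. Estimation of channels

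### 3.1 Setting

A *channel model* is a family $\mathcal N_\theta$ of channels from $A$ to $B$ whose Choi states form a state model. A protocol now uses the channel $n$ times, with arbitrary quantum memory and intermediate operations. The exponents $\mathcal E$ and $\mathcal E_0$ are defined as before.

Let $K_i(\theta)$ be Kraus operators and put $\mathcal S=\operatorname{span}\{K_i(\theta)^\dagger K_j(\theta'):i,j,\ \theta,\theta'\in\Theta\}$. Our *noise condition* is
$$
\operatorname{span}_{i,j}\{K_i(\theta)^\dagger K_j(\theta)\}=\mathcal S\quad\text{for every }\theta\in\Theta.\tag{N}
$$
It holds in two common situations:

- The Kraus span is independent of $\theta$, as for channels of full Kraus rank and for a phase rotation with dephasing about the same axis.
- The products $K_i^\dagger K_j$ span all operators, as for state models and for unitary families followed by erasure or qubit amplitude damping.

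### 3.2 A single-use formula

Let $V:A\to BE$ be a Stinespring isometry of $\mathcal N_\theta$. For an operator $Z:A\to BE$, put $\Gamma_V(Z)=\operatorname{Tr}_E(Z\,\cdot\,V^\dagger+V\,\cdot\,Z^\dagger)$. The asymptotic Fisher information per use is [9–11]
$$
F=4\min\{\|Z\|^2:V^\dagger Z=0,\ \Gamma_V(Z)=\dot{\mathcal N}\}.
$$
Call an operator-valued $Z\in H^2$ *admissible* if $V^\dagger Z=0$ and $\Gamma_V(Z(x))\in[1,\infty)\dot{\mathcal N}$ for a.e. $x\in I$. With $\|\cdot\|$ the operator norm, define
$$
F^\star=\inf_{Z\text{ admissible}}\Big\|\int_{\mathbb R}Z(x)^\dagger Z(x)\,dx\Big\|.\tag{3}
$$

**Theorem 4.** *For every channel model satisfying (N), we have $F\le F^\star\le\frac{\pi^2}4F<\infty$ and*
$$
\lim_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2}=\frac12\inf_{\theta\in\Theta}F^\star_\theta .
$$
*The achievability and strong converse statements of Theorem 1 also hold. Two rounds of parallel channel uses suffice for achievability.*

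### 3.3 Lossy phase estimation

The gain persists under loss, even against fully adaptive conclusive protocols.

**Proposition 5.** *Let $\mathcal N_\theta$ apply $e^{-i\theta\sigma_z/2}$ to a qubit and then erase it with probability $1-p\in(0,1)$. Let $\Theta$ be shorter than $2\pi$. Then*
$$
\mathcal E(\varepsilon)=\frac{\pi^2}{8}\,\frac{p}{1-p}\,\varepsilon^2+o(\varepsilon^2),\qquad
\mathcal E_0(\varepsilon)\le\frac{p}{1-p}\,\varepsilon^2+o(\varepsilon^2).
$$

## 4. Discussion

For the models considered here, allowing a rare repetition of the experiment makes $F^\star$ the quantity that governs high-confidence estimation. It exceeds $F$ by a factor of at most $\pi^2/4$, even for pure states, where the Kubo–Mori information is infinite.

Our exponents take $n\to\infty$ before $\varepsilon\to0$, and we do not give an efficient implementation of the confirmation test. For channels violating (N) we prove only achievability. Estimation of several parameters remains open: our proof uses the fact that the wrong parameter values form two opposite convex sets.

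# Appendix

The proofs are located as follows.

- Theorem 1: Section S1 (converse) and Section S2 (achievability).
- Theorem 4: Sections S1, S3 and S4.1.
- Proposition 2, Eq. (1), Corollary 3 and Proposition 5: Section S4.

## S1. The strong converse

### S1.1 Notation and preliminaries

We write $\operatorname{Re}X=(X+X^\dagger)/2$ and identify an operator $G$ on $E$ with $1_B\otimes G$. A *disc function* is continuous on the closed unit disc and holomorphic inside. Normalised arc length is denoted by $m$, and the norm of $L^2(\mathbb R)$ by $\|\cdot\|_2$.

Definition (3) is independent of the dilation. Indeed, if $V'=JV$ for an isometry $J$ on the environment, then $Z\mapsto JZ$ and $Z'\mapsto J^\dagger Z'$ preserve admissibility and do not increase the cost.

For states, (3) reduces to (2). On $I$ we have $2\operatorname{Re}\langle\psi,Z\rangle=\operatorname{Tr}\Gamma_\psi(Z)=0$, so removing the component of $Z$ along $\psi$ preserves the constraint.

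For a real-linear map $\Gamma$ from $\mathbb C^D$ to a Euclidean space, and a vector $v\ne0$, put
$$
\mathcal F(\Gamma,v)=\inf\{\|Z\|_2^2:Z\in H^2,\ \Gamma Z\in[1,\infty)v\text{ a.e. on }I\}.
$$

**Lemma S1.** *Let $\Gamma_k\to\Gamma$ and $v_k\to v\ne0$. Suppose $Z_k\in H^2$ satisfies $\Gamma_kZ_k=g_kv_k+e_k$ on $I$, with $g_k\ge1$ and $e_k\to0$ in $L^2(I)$. Then $\liminf\|Z_k\|_2^2\ge\mathcal F(\Gamma,v)$.*

**Proof.** We may assume that $\|Z_k\|_2$ converges to a finite limit. Then $g_k$ is bounded in $L^2(I)$. Weak subsequential limits satisfy $Z\in H^2$, $g\ge1$ and $\Gamma Z=gv$ on $I$. The norm is weakly lower semicontinuous. ∎

In particular, the infimum (2) is attained when finite and is lower semicontinuous in $\theta$.

### S1.2 A holomorphic disc of dilations

Fix a channel model and $\theta_*\in\Theta$. Let $C_\theta$ be the Choi operator, and let $J$ be an isometry onto the support of $C_{\theta_*}$. Near $\theta_*$, the columns of $C_\theta J(J^\dagger C_\theta J)^{-1/2}$ give linearly independent Kraus operators of $\mathcal N_\theta$. They define a minimal dilation $V_\theta$, which extends holomorphically to complex $\theta$. Write $V$ and $\dot V$ for its value and derivative at $\theta_*$.

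Let $\mathcal K=\{GV:G\text{ an operator on }E\}$. Linear independence of the Kraus operators has two consequences. First, the maps $G\mapsto GV$ and $G\mapsto\operatorname{Tr}_E(GV\cdot V^\dagger)$ are injective. Second, $\ker\Gamma_V\subseteq\mathcal K$, as one sees by multiplying the Choi operator of $\Gamma_V(Z)$ on the left by the projector onto $\ker C_{\theta_*}$.

**Lemma S2.** *Let $b'>F^\star_{\theta_*}/2$. There are a closed arc $S$ of measure $s>0$ and a disc function $Z$ with*
$$
Z(0)=0,\qquad V^\dagger Z=0,\qquad\Big\|\int Z^\dagger Z\,dm\Big\|<b's,
$$
*and with the following property. For every $\eta>0$ one can write $Z=\vartheta\dot V+GV$, with disc functions $\vartheta,G$ vanishing at $0$, such that on $S$ the scalar $\vartheta$ is real, $\vartheta>1$ and $\|G+G^\dagger\|\le\eta$.*

**Proof.** Take an admissible $Z$ of cost below $2b'$. Convolve it with a smooth probability density of small support, and dilate slightly to restore the constraint on all of $I$. The cost stays below $2b'$. Now $Z$ has an integrable Fourier transform, so it is continuous on the closed upper half-plane, including at infinity.

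The map $w=\zeta/(1+\sqrt{1-\zeta^2})$ takes the upper half-plane conformally onto the upper half-disc and maps $I$ onto $I$. It takes $iy$ to $iq$, where $q\uparrow1$ as $y\to\infty$. Multiply $Z$ by
$$
q^{-3}\,\frac{w^2+q^2}{1+q^2w^2}.
$$
This factor vanishes at $iy$, has modulus at most $q^{-3}$, and is real and at least $1/q$ on $I$.

Harmonic measure at $iy$ has density at most $1/(\pi y)$ and gives $I$ mass $s\sim2/(\pi y)$. Take $y$ large and map the half-plane to the disc with $iy\mapsto0$ and $I\mapsto S$. This gives the displayed properties, and $\Gamma_V(Z)=g\dot{\mathcal N}$ on $S$ with $g>1$ continuous. Hence $Z-g\dot V\in\mathcal K$ on $S$.

If $\dot V\notin\mathcal K$, choose a complex-linear functional $\lambda$ vanishing on $\mathcal K$ with $\lambda(\dot V)=1$. Then $\vartheta=\lambda(Z)$ equals $g$ on $S$. If $\dot V\in\mathcal K$, take $\vartheta=(w^2+q^2)P(w)$, with a real polynomial $P$ chosen so that $\vartheta$ approximates $g$ uniformly on $S$.

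In both cases $Z-\vartheta\dot V$ lies in $\mathcal K$ on $S$, and hence everywhere by boundary uniqueness. Write it as $GV$. On $S$,
$$
\operatorname{Tr}_E\big((G+G^\dagger)V\cdot V^\dagger\big)=(g-\vartheta)\dot{\mathcal N},
$$
so injectivity makes $G+G^\dagger$ as small as required. ∎

### S1.3 Proof of the converse

**Proposition S3.** *Assume (N), and let $b>F^\star_{\theta_*}/2$. There is $\kappa>0$ such that, for all small $\varepsilon$ and all $n$, every protocol with $\sup_\theta\bar\alpha_n\le e^{-nb\varepsilon^2}$ has $\inf_\theta\pi_n\le2e^{-\kappa n\varepsilon^2}$.*

**Proof.** Choose $b'\in(F^\star_{\theta_*}/2,b)$, then $r>1$ and $\eta>0$, so that
$$
\kappa_0:=(1-1/r)b-b'-4r\eta^2>0.
$$
Apply Lemma S2 and put $M=\max_S\vartheta$. Choose $\theta_0\in\Theta$ within $M\varepsilon$ of $\theta_*$ and at least $M\varepsilon$ from the endpoints.

*Step 1: a nearly isometric disc.* Define the disc functions
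$$
\tilde V=(1+\varepsilon G)V_{\theta_0+\varepsilon\vartheta},\qquad D=V_{\theta_0}^\dagger(\tilde V-V_{\theta_0}).
$$
Uniformly on the disc, $\tilde V-V_{\theta_0}=\varepsilon Z+O(\varepsilon^2)$. Since $V^\dagger Z=0$, it follows that $D=O(\varepsilon^2)$ and
$$
\tilde V^\dagger\tilde V=1+2\operatorname{Re}D+\varepsilon^2Z^\dagger Z+O(\varepsilon^3).
$$
By analytic continuation and differentiation, $D$ and $Z^\dagger Z$ take values in $\mathcal S$.

Approximate $Z^\dagger Z$ uniformly on the circle by a Fejér mean. This gives an $\mathcal S$-valued polynomial $Y$ with $Y(0)=0$ and $\|Z^\dagger Z-2\operatorname{Re}Y\|<b's$ on the circle. By (N), there is a complex-linear map $\mathcal R$ from $\mathcal S$ to operators on $E$ with $V^\dagger\mathcal R(X)V=X$. Set
$$
W=\big(1-\mathcal R(D+\varepsilon^2Y)\big)\tilde V.
$$
Then $W(0)=V_{\theta_0}$. On the circle, for small $\varepsilon$,
$$
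W^\dagger W=1+\varepsilon^2(Z^\dagger Z-2\operatorname{Re}Y)+O(\varepsilon^3)\le1+\varepsilon^2b's.\tag{S1}
$$

*Step 2: running the protocol on the disc.* Purify the operations between channel uses. Let $\Psi[X]$ be the vector before the final measurement when each use is replaced by the operator $X:A\to BE$. It is polynomial in $X$, and $|\Psi[X]|\le\|X\|^n$.

Let $T$ be the POVM element of the event "conclusive and $\hat\theta\le\theta_0$". The function
$$
h=\log\langle\Psi[W]|T|\Psi[W]\rangle
$$
is subharmonic or identically $-\infty$. By (S1), $h\le n\varepsilon^2b's$ on the circle.

At a point of $S$ we have $W=G'V_\theta$, where $\theta=\theta_0+\varepsilon\vartheta\in\Theta$ and $G'=1+\varepsilon G+O(\varepsilon^2)$ acts on $E$. Since $\theta>\theta_0+\varepsilon$, the event $T$ is an error under $\theta$. Put $Q=G'^\dagger G'$, so that $\|Q-1\|\le2\eta\varepsilon$ for small $\varepsilon$. The protocol never acts on the environments, so Hölder's inequality for commuting observables gives
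$$
e^h=\langle\Psi[V_\theta]|T\otimes Q^{\otimes n}|\Psi[V_\theta]\rangle
\le e^{-(1-1/r)nb\varepsilon^2}\,\big|\Psi[Q^{r/2}V_\theta]\big|^{2/r}.
$$
For small $\varepsilon$ we have $Q^r\le1+r(Q-1)+r^2\|Q-1\|^2$. With (S1), this yields
$$
\|Q^{r/2}V_\theta\|^2\le1+r\varepsilon^2b's+4r^2\eta^2\varepsilon^2.
$$
Therefore $h\le n\varepsilon^2[b's-(1-1/r)b+4r\eta^2]$ on $S$.

*Step 3: conclusion.* Subharmonicity gives
$$
\log\Pr\nolimits_{\theta_0}[T]=h(0)\le\int h\,dm\le-n\varepsilon^2s\kappa_0.
$$
Reversing the signs of $Z,\vartheta,G$ gives the same bound for "conclusive and $\hat\theta\ge\theta_0$". Add the two probabilities and take $\kappa=s\kappa_0$. ∎

## S2. Achievability for states

We use three known results.

**Random purification** [15; 16, Lemma 1]. For each $n$ and $d$ there is a channel mapping $\rho^{\otimes n}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes n}$ for every state $\rho$ on $\mathbb C^d$. Here $\psi\in\mathbb C^d\otimes\mathbb C^d$ is a Haar-random purification of $\rho$.

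**Poletsky's theorem** [19]. If $\varphi$ is upper semicontinuous and bounded below on $\mathbb C^D$, then $u(z)=\inf_f\int\varphi\circ f\,dm$ is plurisubharmonic. The infimum is over maps $f$ holomorphic near the closed unit disc with $f(0)=z$.

**Hörmander's estimate** [20, Theorem 4.4.2]. Let $\varphi$ be plurisubharmonic on $\mathbb C^D$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}<\infty$. Then $\bar\partial\xi=\beta$ has a solution with
$$
\int|\xi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\beta|^2e^{-\varphi}.
$$

### S2.1 A plurisubharmonic weight

**Lemma S4.** *Let $0<b<\mathcal F(\Gamma,v)/2$ and $\Omega=\{z:\operatorname{dist}(\Gamma z,[1,\infty)v)<4\eta\}$. For small enough $\eta>0$, there is a plurisubharmonic function $U$ with $|z|^2-b\le U\le|z|^2$, such that $U=|z|^2$ near $0$ and $U=|z|^2-b$ on $\Omega\cup(-\Omega)$.*

**Proof.** The set $\Omega$ is open and convex. Consequently
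$$
\mathcal C=\{z:\ z+Z\in\Omega\text{ a.e. on }I\text{ for some }Z\in H^2\text{ with }\|Z\|_2^2<2b\}
$$
is convex, and it contains $\Omega$. By Lemma S1, $0\notin\overline{\mathcal C}$ for small $\eta$. Choose a real-linear functional $\ell$ with $\ell\ge1$ on $\mathcal C$.

Apply Poletsky's theorem to $\varphi=|z|^2-b1_\Omega$. The resulting function satisfies $|z|^2-b\le u\le\varphi$. We claim that
$$
u(z)<|z|^2\quad\Longrightarrow\quad z\in\mathcal C.\tag{S2}
$$
Given this, $u=|z|^2$ on $\{\ell<1\}$. We can then set $U(z)=u(z)$ on $\{\ell>-1\}$ and $U(z)=u(-z)$ on $\{\ell<1\}$. These definitions agree on the overlap, and $U$ has all the stated properties. It remains to prove (S2).

*From the circle to the line.* Suppose $u(z)<|z|^2$. Since $\int|f|^2dm=|z|^2+\int|f-z|^2dm$, there are a map $f$ with $f(0)=z$ and a finite union $S_0\subset(0,2\pi)$ of closed intervals such that
$$
f(e^{ix})\in\Omega\ \text{ on }S_0,\qquad a:=\int_0^{2\pi}|f(e^{ix})-z|^2dx<b|S_0|.
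$$
Let $\chi$ be the convolution of $1_{[-L,2\pi M+L]}$ with a Schwartz probability density whose frequencies lie in $[-1,1]$. The function $f(e^{ix})-z$ has frequencies at least $1$, so
$$
G(x)=\chi(x)\big(f(e^{ix})-z\big)\in H^2.
$$
Using $\chi^2\le\chi$, we get $\|G\|_2^2\le(M+L/\pi+1)a$.

Put $S=\bigcup_{j=0}^{M-1}(S_0+2\pi j)$. For large $L$, independently of $M$, the function $\chi$ is close enough to $1$ on $S$ that $z+G\in\Omega$ there. For large $M$ we have $\|G\|_2^2<b|S|$. After a dilation of the line, we may assume $|S|=2$ and $\|G\|_2^2<2b$.

*From several intervals to one.* We use Boole's identity and Aleksandrov's averaging operator [22]. Write $S$ as a disjoint union of intervals $[a_j,b_j]$, and define a real rational function $\Phi$ by
$$
\frac{\Phi(\zeta)-1}{\Phi(\zeta)+1}=\prod_j\frac{\zeta-b_j}{\zeta-a_j}.
$$
In the upper half-plane, the argument of the product is the angle subtended by $S$, which lies in $(0,\pi)$. Hence $\Phi$ preserves both half-planes and $\Phi^{-1}(I)=S$. Also $\Phi(\zeta)=\zeta+O(1)$ at infinity, because $|S|=2$.

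For real $y$, all solutions of $\Phi(x)=y$ are real and have $\Phi'(x)>0$. Summing the residues of $1/(\Phi-y)$ gives $\sum_{\Phi(x)=y}1/\Phi'(x)=1$. Thus $h\mapsto h\circ\Phi$ is an isometry of $L^2(\mathbb R)$. It preserves $(H^2)^\perp$, as one checks on the functions $1/(x-w)$ with $\operatorname{Im}w>0$, which span a dense subspace.

Its adjoint therefore maps $G$ to an element of $H^2$,
$$
Z(y)=\sum_{\Phi(x)=y}\frac{G(x)}{\Phi'(x)},
$$
with $\|Z\|_2^2<2b$. By convexity, $z+Z\in\Omega$ on $I$. This proves (S2). ∎

### S2.2 Estimation from coherent states

Write $|\sqrt Nz\rangle$ for the $D$-mode coherent state of amplitude $\sqrt Nz$.

**Lemma S5.** *Let $0<b<\mathcal F(\Gamma,v)/2$. There are $\eta,c>0$ and, for all large $N$, a protocol with the following property. On input $|\sqrt Nz\rangle$ with $|\Gamma z-tv|<\eta$, it abstains with probability at most $e^{-cN}$, and returns an estimate with $|\hat t-t|>1$ with probability at most $e^{-bN}$.*

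**Proof.** Apply Lemma S4 with some $b_1\in(b,\mathcal F/2)$. Choose $\delta\in(0,1)$ so that $b_2=(1-\delta)b_1-\delta$ satisfies $(1-\delta)b_2>b$. Put $U_\delta=(1-\delta)U+\delta|z|^2$, and choose $\gamma>0$ such that $U=|z|^2$ for $|z|<3\gamma$.

*The test.* Represent vectors by entire functions $h$, so that $|\langle h|\sqrt Nz\rangle|^2=|h(z)|^2e^{-N|z|^2}$. With $d\nu=(N/\pi)^Dd^{2D}z$, we have $\|h\|^2=\int|h|^2e^{-N|z|^2}d\nu$. Define a bounded positive operator $W$ by
$$
\langle h|W|h\rangle=\int|h|^2e^{-NU_\delta}d\nu,
$$
and let $T_N$ be its spectral projector onto $[0,e^{\delta N}]$.

*Rejection.* Suppose $\Gamma z$ is within $3\eta$ of $\pm[1,\infty)v$. Then a ball $\mathcal B$ of fixed radius about $z$ lies in $\pm\Omega$. Let $h$ be a unit vector in the range of $T_N$. For large $N$, the submean inequality for $\xi\mapsto h(z+\xi)e^{-N\langle z,\xi\rangle}$ gives
$$
|h(z)|^2e^{-N|z|^2}\le2\int_{\mathcal B}|h(w)|^2e^{-N|w|^2}d\nu\le2e^{-N(1-\delta)b_1}\langle h|W|h\rangle\le2e^{-Nb_2}.
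$$
Maximising over $h$ shows that $T_N$ accepts $|\sqrt Nz\rangle$ with probability at most $2e^{-Nb_2}$.

*Acceptance.* Let $|w|\le\gamma$. The function $k_w$ representing $|\sqrt Nw\rangle$ satisfies $|k_w(z)|^2e^{-N|z|^2}=e^{-N|z-w|^2}$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $|z|\le2\gamma$ and supported in $|z|<3\gamma$.

The weight $NU_\delta-2\log(1+|z|^2)$ is plurisubharmonic once $N\delta\ge2$. Hörmander's estimate gives $\xi$ with
$$
\bar\partial\xi=k_w\bar\partial\chi,\qquad\int|\xi|^2e^{-NU_\delta}d\nu=O(N^De^{-N\gamma^2}).
$$
The function $h=\chi k_w-\xi$ is entire, and $\langle h|W|h\rangle\le2$ for large $N$. Hence $\|(1-T_N)h\|^2\le2e^{-\delta N}$. Since $U_\delta\le|z|^2$, the distance $\|h-k_w\|$ is exponentially small. So $T_N$ rejects $|\sqrt Nw\rangle$ with exponentially small probability, uniformly in $|w|\le\gamma$.

*The protocol.* Split off a fraction $\delta$ of the intensity and measure it by heterodyne detection. This gives an estimate $\tilde z$ of $z$, with Gaussian error of variance $O(1/(\delta N))$. Let $\hat t$ minimise $|\Gamma\tilde z-\hat tv|$, and abstain if the minimum is at least $2\eta$. Otherwise displace the remaining modes to $|\sqrt{(1-\delta)N}(z-\tilde z)\rangle$ and apply $T_{(1-\delta)N}$. Return $\hat t$ on acceptance and abstain on rejection.

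The acceptance bound makes abstention exponentially unlikely. If the test is reached and $|\hat t-t|>1$, then $\Gamma(z-\tilde z)$ is within $3\eta$ of $(t-\hat t)v$. The rejection bound then limits the error probability to $2e^{-(1-\delta)Nb_2}\le e^{-bN}$. ∎

### S2.3 Reduction to coherent states

**Lemma S6.** *For $\delta\in(0,1)$ there is $r>0$ with the following property. For every unit vector $\psi_0$ and all large $n$, a channel maps $n$ copies of the normalisation of $\psi_0+z$ to within trace distance $O(e^{-n})$ of $|\sqrt{(1-\delta)n}\,z\rangle$, uniformly over $z\perp\psi_0$ with $|z|\le r$.*

**Proof.** Put $n'=(1-\delta)n$ and expand $(1+x)^ne^{-n'x}=\sum_jc_jx^j$. Differentiating gives
$$
(j+1)c_{j+1}=(\delta n-j)c_j-n'c_{j-1}.
$$
Let $J=\lfloor\delta^2n/6\rfloor$. We claim that $jc_j\ge\frac12\delta nc_{j-1}>0$ for $1\le j\le J$. This holds for $j=1$. If it holds for $j$, then $(j+1)c_{j+1}\ge(\delta n-3j/\delta)c_j\ge\frac12\delta nc_j$.

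Consider the vectors
$$
(\psi_0+z)^{\otimes n}\qquad\text{and}\qquad
\Big(\bigoplus_{a\ge0}\sqrt{n'^a/a!}\;z^{\otimes a}\Big)\otimes\Big(\bigoplus_{j\le J}\sqrt{c_j}\,z^{\otimes j}\Big).
$$
In each, parts of different degrees in $z$ are orthogonal. For $l\le J$, both parts of degree $l$ have Gram kernel $\binom nl\langle z,z'\rangle^l$. An isometry independent of $z$ therefore identifies their truncations at degree $J$.

Since $|c_j|\le(2n)^j/j!$, each remainder has squared norm at most
$$
\sum_{l>J}\frac{(3nr^2)^l}{l!}\le r^{2(J+1)}e^{3n}\le e^{-2n}
$$
for small $r$. Both vectors have norm at least $1$. Extend the isometry to a channel and discard the second tensor factor. ∎

**Proposition S7.** *Let $\rho_\theta$ be a continuously differentiable, injective family of finite-dimensional states on a compact interval, with $\dot\rho_\theta\ne0$. If $0<b<\frac12\inf_\theta F^\star_\theta$, then for all small $\varepsilon$ the exponent $b\varepsilon^2$ is achievable with exponentially small inconclusiveness.*

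**Proof.** Choose $b_1<\frac12\inf F^\star$ and $\delta\in(0,1)$ with $(1-\delta)^2b_1>b$. Let $\mathcal P$ be the compact set of pairs $(\theta,\psi)$ with $\psi\in\mathbb C^d\otimes\mathbb C^d$ purifying $\rho_\theta$. By random purification, it suffices to bound the unconditional error and abstention probabilities on $\psi^{\otimes n}$, uniformly over $\mathcal P$.

Measure $\lceil\delta n\rceil$ copies with a fixed informationally complete POVM. Choose $(\theta_0,\psi_0)\in\mathcal P$ whose outcome distribution is closest to the observed frequencies. The map $\rho_\theta\mapsto\theta$ is Lipschitz. By Hoeffding's inequality, there is a constant $R$ independent of $\varepsilon$ such that, except with probability $O(e^{-nb_1\varepsilon^2})$,
$$
\psi\propto\psi_0+\varepsilon z,\qquad\theta=\theta_0+\varepsilon t,\qquad z\perp\psi_0,\qquad|z|,|t|\le R.
$$
Taking the partial trace gives $\Gamma_{\psi_0}(z)=t\dot\rho_{\theta_0}+o(1)$, uniformly as $\varepsilon\to0$.

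For small $\varepsilon$, Lemma S6 converts the remaining copies to $|\sqrt Nz\rangle$, where $N=(1-\delta)^2n\varepsilon^2+O(1)$. The conversion error is $O(e^{-(1-\delta)n})$.

For each $(\theta_1,\psi_1)\in\mathcal P$, Lemma S5 applied to $(\Gamma_{\psi_1},\dot\rho_{\theta_1})$ and $b_1$ gives a protocol and a margin $\eta>0$. Because $|z|,|t|\le R$, that protocol applies whenever $(\theta_0,\psi_0)$ is near $(\theta_1,\psi_1)$ and $\varepsilon$ is small. Finitely many such neighbourhoods cover $\mathcal P$. Use an appropriate protocol and return $\theta_0+\varepsilon\hat t$ if it is conclusive.

For small $\varepsilon$, the total error probability is $O(e^{-nb\varepsilon^2})$ and abstention is exponentially unlikely. ∎

Every state model satisfies (N), so Propositions S3 and S7 prove Theorem 1.

## S3. Achievability for channels

The constraint $V^\dagger Z=0$ in (3) must be enforced by the choice of probe. We do so by entangling a product probe with a quantum reference frame [23].

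**Lemma S8.** *Fix a point of a channel model, and let $0<c<F^\star$. There are $k$ and an input $\Psi$, with finite-dimensional reference, such that the family $\mathcal N_\theta^{\otimes k}(\Psi)$ has nonzero derivative and $F^\star>kc$ at that point.*

**Proof.** *Choice of marginal.* The Hermitian matrices dominating $\int Z^\dagger Z$ for some admissible $Z$ form a convex set. If it is nonempty, separating it from $\{M:M<F^\star1\}$ gives a state $\tau$ with $\operatorname{Tr}\tau\int Z^\dagger Z\ge F^\star$ for all admissible $Z$. After a small perturbation, $\tau$ has full rank and the infimum of these traces still exceeds $c$. If the set is empty, take any full-rank $\tau$.

Let $\psi\in AR$ purify $\tau$, with $R\cong A$. Write $V$ also for $V\otimes1_R$, and put $\mathcal H_\perp=\ker V^\dagger$. The bijection $Z\mapsto Z\psi$ shows that
$$
\mathcal F\big(\Gamma_{V\psi}|_{\mathcal H_\perp},\,\dot{\mathcal N}(\psi)\big)>c.\tag{S3}
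$$

*The probe.* Let $f$ be a smooth real function on the unitary group $\mathsf U$ of $AR$, with $\int f^2=1$ and support in $\{\|U-1\|\le\eta\}$. Define $\Psi\in L^2(\mathsf U)\otimes(AR)^{\otimes k}$ by
$$
\Psi(U)=f(U)\,(U\psi)^{\otimes k}.
$$
Its support in $L^2(\mathsf U)$ is a finite-dimensional space of smooth functions. Its one-site marginal $\bar\psi$ is independent of $k$ and tends to $|\psi\rangle\langle\psi|$ as $\eta\to0$. In particular, the output has nonzero derivative for small $\eta$.

Let $O$ be Hermitian on $BR$ with $\|O\|\le1$. Put $\tilde O=V^\dagger OV$ and $O_\perp=(1-VV^\dagger)OV$. Write $O^{(k)}$ for the sum of $O$ over the $k$ sites. Let $\Lambda$ be the self-adjoint generator
$$
(\Lambda h)(U)=-i\,\partial_th(e^{it\tilde O}U)\big|_{t=0}.
$$
The product rule gives $|(\tilde O^{(k)}-\Lambda)\Psi|=\|\Lambda f\|\le C_\eta$, independently of $k$.

For $y\in\mathcal H_\perp$, define
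$$
(J_iy)(U)=f(U)\,(VU\psi)^{\otimes(i-1)}\otimes y\otimes(VU\psi)^{\otimes(k-i)}.
$$
The $J_i$ are isometries with orthogonal ranges. Insert $OV=V\tilde O+O_\perp$ at each site and replace $O_\perp U\psi$ by $O_\perp\psi$. The $k$ replacement errors are orthogonal, so
$$
(O^{(k)}-\Lambda)V^{\otimes k}\Psi=\sum_iJ_iO_\perp\psi+e,\qquad|e|\le\eta\sqrt k+C_\eta.\tag{S4}
$$

*The lower bound.* Suppose the output has $F^\star\le kc$ for all $k$ and all small $\eta$. Let $Z_k$ attain (2) for the purification $V^{\otimes k}\Psi$, with multiplier $g_k\ge1$ on $I$. Put
$$
z_k=\frac1k\sum_iJ_i^\dagger Z_k .
$$
This is an $\mathcal H_\perp$-valued function in $H^2$, and $\|z_k\|_2^2\le\|Z_k\|_2^2/k\le c$.

Test the constraint on $Z_k$ against the observable $O^{(k)}-\Lambda$, compressed to the support of the frame. The frame's marginal does not depend on $\theta$. So on $I$,
$$
2\operatorname{Re}\big\langle(O^{(k)}-\Lambda)V^{\otimes k}\Psi,\,Z_k\big\rangle=k\,g_k\operatorname{Tr}O\dot{\mathcal N}(\bar\psi).
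$$
Also $2\operatorname{Re}\langle O_\perp\psi,z_k\rangle=\operatorname{Tr}O\,\Gamma_{V\psi}(z_k)$. Using (S4) and maximising over $O$, we obtain
$$
\big\|\Gamma_{V\psi}(z_k(x))-g_k(x)\dot{\mathcal N}(\bar\psi)\big\|_1\le2\Big(\eta+\frac{C_\eta}{\sqrt k}\Big)\frac{|Z_k(x)|}{\sqrt k}.
$$
Let $\eta\to0$ and $k\to\infty$ with $C_\eta/\sqrt k\to0$. The right side tends to zero in $L^2(I)$, and Lemma S1 contradicts (S3). ∎

**Achievability in Theorem 4.** Let $0<c<\inf_\theta F^\star_\theta$. By Lemmas S8 and S1, each parameter has a neighbourhood on which some $k$-use probe gives an injective output family with nonzero derivative and $F^\star>kc$. Choose finitely many closed intervals of this kind whose relative interiors cover $\Theta$.

In the first round, spend $\lceil\delta n\rceil$ uses on tomography of the Choi state. This selects an interval containing $\theta$, except with probability $O(e^{-c'n})$, where $c'>0$ is independent of $\varepsilon$. In the second round, use independent copies of the corresponding probe and apply Proposition S7.

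For small $\varepsilon$, this achieves the exponent $\frac12(1-\delta)c\varepsilon^2$ with exponentially small inconclusiveness. Let $\delta\to0$ and $c\to\inf F^\star$. Condition (N) was not used. ∎

## S4. Evaluating the new Fisher information

### S4.1 The constant $\pi^2/4$

**Lemma S9.** *The minimum of $\|\vartheta\|_2^2$, over scalar $\vartheta\in H^2$ that are real and at least $1$ a.e. on $I$, is $\pi^2$.*

**Proof.** The function $h=\operatorname{Im}\vartheta$ vanishes on $I$, and $\|\vartheta\|_2^2=2\|h\|_2^2$. The representation $\vartheta(\zeta)=\frac1\pi\int\frac{h(x)}{x-\zeta}dx$ is continuous at $0$. Therefore
$$
1\le\vartheta(0)=\frac1\pi\int_{|x|>1}\frac{h(x)}x\,dx\le\frac{\sqrt2}\pi\|h\|_2=\frac{\|\vartheta\|_2}\pi .
$$
Equality holds for $\vartheta_0(\zeta)=\operatorname{artanh}(\zeta)/\zeta$. This function is at least $1$ on $I$ and has imaginary part $\pi/(2x)$ outside $I$. ∎

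Under (N), the anti-Hermitian operator $V^\dagger\dot V$ lies in $\mathcal S$. It thus equals $V^\dagger GV$ for an anti-Hermitian $G$. Then $\dot V-GV$ is feasible for $F$, so $F<\infty$.

If $Z_0$ attains $F$, then $\vartheta_0Z_0$ is admissible. This gives $F^\star\le\frac{\pi^2}4F$.

Conversely, let $Z$ be admissible and put $\bar Z=\frac12\int_IZ$. Then $\bar Z/g$ is feasible for $F$, for some $g\ge1$. The projection of $1_I$ onto $H^2$ has norm $1$, so $4\|\bar Z\|^2\le\|\int Z^\dagger Z\|$. Hence $F\le F^\star$, which completes the proof of Theorem 4.

### S4.2 Proof of Proposition 2

Let $\mathsf H$ be the Hilbert transform, so that $P_\pm=(1\pm i\mathsf H)/2$ project onto $H^2$ and its complement.

*Pure states.* Take $E$ trivial and $Z\perp\psi$. The constraint reads $Z=ga$ on $I$, where $g\ge1$, $a=\dot\rho\psi$ and $|a|^2=F/4$. Lemma S9 applied to $\langle a,Z\rangle/|a|^2$ gives $F^\star\ge\frac{\pi^2}4F$.

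*Commuting states.* Let $L$ be the symmetric logarithmic derivative. It commutes with $\rho$, so $\Gamma_\psi(iL\psi)=0$. Thus $Z=\frac12(1_I+i\mathsf H1_I)L\psi$ is admissible, with cost $F$.

*Comparison with $F^{\rm WY}$.* In the Schmidt basis, the constraint is
$$
\sqrt{p_j}\,Z_{ij}+\sqrt{p_i}\,\overline{Z_{ji}}=g\,\dot\rho_{ij}\quad\text{on }I,\qquad g\ge1.
$$
Fix $i,j$ with $p_i+p_j>0$, and put $t=(p_i-p_j)/(p_i+p_j)$ and $s=\sqrt{1-t^2}$. Let $\mu$ be the uniform probability density on $[-k,k]$, where $0<k\le1$. Set $\phi=\mu+it1_I\mathsf H\mu$.

Since $|\langle\phi,g\rangle|\ge\int\mu g\ge1$, the Cauchy–Schwarz inequality gives
$$
|\dot\rho_{ij}|^2\le\big(p_j\|P_+\phi\|_2^2+p_i\|P_-\phi\|_2^2\big)\big(\|Z_{ij}\|_2^2+\|Z_{ji}\|_2^2\big).
$$
We have $\|P_\pm\phi\|_2^2=\frac12\|\phi\|_2^2\pm t\|1_I\mathsf H\mu\|_2^2$. So the first factor equals $(p_i+p_j)w_{ij}/4$, where
$$
w_{ij}=2\|\mu\|_2^2-2t^2\|1_I\mathsf H\mu\|_2^2=\frac{s^2}k+(1-s^2)C(k),
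$$
$$
C(k)=2\|1_{\mathbb R\setminus I}\mathsf H\mu\|_2^2=\frac4{\pi^2}\int_0^1\Big(\frac{\operatorname{artanh}ku}{ku}\Big)^2du.
$$
Summing over $i,j$, with $k$ chosen separately for each pair, gives
$$
F^\star\ge\sum_{i,j}\frac{2|\dot\rho_{ij}|^2}{(p_i+p_j)\,w_{ij}}.
$$
The same sum with $(1+s)/2$ in place of $w_{ij}$ is $F^{\rm WY}$. It therefore suffices to achieve $w_{ij}\le(1+s)/2$, strictly when $s<1$.

The function $C$ is a power series in $k^2$ with positive coefficients. Its endpoint values are $C(0)=4/\pi^2$ and $C(1)=\frac4{\pi^2}\int_0^\infty\frac{y^2}{\sinh^2y}dy=\frac23$. Hence $C(k)\le0.41+0.27k^2$.

- For $\frac12<s\le1$, take $k=1$. Then $\frac{1+s}2-w_{ij}=\frac16(2s-1)(1-s)$.
- For $0<s\le\frac12$, take $k=5s/3$. Then $w_{ij}\le0.6s+0.41+0.34s^2-0.75s^4\le0.6s+0.449<\frac{1+s}2$.
- For $s=0$, any sufficiently small $k$ gives $w_{ij}<\frac12$.

Finally, $[\rho,\dot\rho]\ne0$ exactly when some pair with $s<1$ has $\dot\rho_{ij}\ne0$. ∎

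### S4.3 Proof of Eq. (1) and Corollary 3

For the lower bound in (1), follow the proof of Proposition S7 until the state $|\sqrt Nz\rangle$ is produced. Then measure the quadrature along $L\psi_0$, where $L$ is the symmetric logarithmic derivative at $\theta_0$. Since $2\operatorname{Re}\langle L\psi_0,z\rangle=tF_{\theta_0}+o(1)$, this gives a Gaussian estimate with mean $t+o(1)$ and variance $1/(NF_{\theta_0})$. The protocol never abstains.

For the upper bound, a conclusive estimator discriminates any two parameters at distance $\Delta>2\varepsilon$. By [7], its exponent is at most $\sup_{0<a<1}-\log\operatorname{Tr}\rho_\theta^a\rho_{\theta+\Delta}^{1-a}$. By constant rank, the trace has the following expansion, uniformly in $a$:
$$
1-\frac{\Delta^2}2\sum_{i,j}|\dot\rho_{ij}|^2\,\frac{(p_i^a-p_j^a)(p_i^{1-a}-p_j^{1-a})}{(p_i-p_j)^2}+o(\Delta^2).
$$
Here limits are understood when $p_i=p_j>0$. The numerator is at most $(\sqrt{p_i}-\sqrt{p_j})^2$, so the exponent is at most $F^{\rm WY}_\theta\Delta^2/8+o(\Delta^2)$. Let $\Delta\downarrow2\varepsilon$, using $\theta-\Delta$ at the right endpoint.

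In the non-commuting case, Corollary 3 follows by applying Proposition 2 at a minimiser of $F^\star$. In the commuting case, both sides of (1) agree with Theorem 1. ∎

### S4.4 Proof of Proposition 5

Put $U_\theta=e^{-i\theta\sigma_z/2}$ and use the dilation $V=\sqrt p\,U_\theta\oplus\sqrt{1-p}\,1$. Its two summands send the qubit to the receiver and to the environment, respectively.

Let $Z_1,Z_2$ be the corresponding blocks of an admissible $Z$. The condition $V^\dagger Z=0$ gives $Z_2=-\sqrt{p/(1-p)}\,U_\theta^\dagger Z_1$. Hence $Z^\dagger Z\ge Z_1^\dagger Z_1/(1-p)$.

On $I$, the unerased block of the constraint forces $U_\theta^\dagger Z_1=-ig\sqrt p\,\sigma_z/2$ with $g\ge1$, up to a multiple of the identity. Lemma S9 therefore applies to $\vartheta=ip^{-1/2}\operatorname{Tr}\sigma_zU_\theta^\dagger Z_1$, and
$$
\Big\|\int Z^\dagger Z\Big\|\ge\frac12\int\operatorname{Tr}Z^\dagger Z\ge\frac{p\,\|\vartheta\|_2^2}{4(1-p)}\ge\frac{\pi^2}4\frac p{1-p}.
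$$
Equality is attained by $Z_1=-i\vartheta_0\sqrt p\,U_\theta\sigma_z/2$, with $Z_2$ as above and all other blocks zero. Theorem 4 now gives $\mathcal E(\varepsilon)$.

For $\mathcal E_0$, dilate the channel at $\theta+\Delta$ by
$$
V'=\sqrt p\,U_{\theta+\Delta}\oplus\sqrt{1-p}\,e^{i\gamma\sigma_z},\qquad(1-p)\sin\gamma=p\sin(\Delta/2),
$$
with $\gamma$ small. Then $V^\dagger V'=\lambda1$, where $\lambda=1-\frac{p}{8(1-p)}\Delta^2+O(\Delta^4)$.

The purified final states of any adaptive protocol therefore have overlap $\lambda^n$. Discriminating them incurs average error at least $\lambda^{2n}/4$. Letting $\Delta\downarrow2\varepsilon$ gives $\mathcal E_0(\varepsilon)\le\frac p{1-p}\varepsilon^2+O(\varepsilon^4)$. ∎
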